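\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ii}{\mathfrak{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}

\title{\Large\bf An All-or-Nothing Law for a Class of Quantum Filters\\ with Unknown Detection Efficiencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much of the measurement record survives in a bank of quantum filters at a single time. We consider finite-dimensional jump--diffusion stochastic master equations with commuting measurement operators, self-adjoint for diffusive channels and normal for counting channels, and with positive dark count rates. The Hamiltonian and the unobserved noise are arbitrary. The bank runs over a dense set of candidate efficiencies and a spanning set of initial states. A quantum nondemolition channel is known to enter the bank only through its integrated signal. We prove that the bank almost surely determines the \emph{entire} record of every other counting channel, and of every other diffusive channel that satisfies a spectral assumption. The assumption covers generic self-adjoint operators, all positive ones, $\sigma_z$ on a qubit, and $J_z$ on a spin with irreducible dynamics. Finally, for a qubit measured along $\sigma_z$, relaxing at zero temperature at any positive rate and not started in its ground state, the posterior distribution of the efficiency alone determines the record. In that model no sufficient statistic discards any data.
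\end{abstract}

\section{Introduction}

The state of a continuously observed quantum system, conditioned on the detector outputs, obeys a stochastic master equation (SME)~\cite{belavkin,barchielli,rouchon}. This filter compresses a whole measurement record into one density matrix. When a parameter is unknown, it is customary to run one filter for each candidate value and to weight the filters by their likelihoods~\cite{gambetta,chase,gammelmark}. The detection efficiency is a typical target~\cite{six}.

Liang, Xiao, Dong and Petersen~\cite{liang} studied such a bank, or \emph{augmented filter}, for parameters ranging over a continuum. They work with quantum nondemolition (QND) measurements, reduce the dimension of each filter, and gain accuracy by refining the grid of candidates. In their setting the bank stays small in an intrinsic sense, however fine the grid. Each QND filter is a function of the integrated currents and the total counts~\cite{benoist,sarlette}, and hence so is the whole bank. Real measurements are never exactly QND, because of drives and relaxation. This suggests a question: what does the indefinitely refined bank retain of the record once the Hamiltonian or the noise fails to commute with the measurement?

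We show that, for a large class of models, it retains everything. We keep commuting measurement operators, self-adjoint for diffusive channels and normal for counting channels, and we assume positive dark count rates. The candidates form a dense set of efficiencies and a spanning set of initial states. Theorem~\ref{thm:main} identifies the information held by the bank at a time $T$. It consists of the terminal value of each nondemolition channel and the complete path on $[0,T]$ of every other channel. The size of the violation of the QND condition plays no role. For diffusive channels we need Assumption~\ref{asm:spec}. It holds for generic and for positive measurement operators, for $\sigma_z$ on a qubit, and for $J_z$ on a spin with irreducible dynamics. Theorem~\ref{thm:weights} goes further for a relaxing qubit measured along $\sigma_z$. At zero temperature, and from any known initial state other than the ground state, the likelihood of the scalar efficiency already determines the record.

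The closest earlier results concern dimension. Lie-algebraic methods exclude finite-dimensional filters for certain classical models~\cite{hms}, and they attach an infinite-dimensional algebra to joint estimation of states and parameters~\cite{kmh}. For SMEs with known parameters, Sarlette, Elouard and Rouchon~\cite{sarlette} compute the dimension of the manifold explored by the filter, and observe that it grows when bit flips are added to a QND model. Emerson~\cite{emerson} obtains unbounded response ranks for polynomial bosonic systems. An infinite rank still allows most of the record to be lost. Our results show that none of it is lost, and they place no smoothness or recursivity requirement on a possible summary.

The problem also resembles the recovery of a path from its signature~\cite{hambly,lejan}. Here, however, only boundedly many combinations of iterated integrals are available in each degree. We use two methods. The first adapts the Phragm\'en--Lindel\"of proof of Borg--Marchenko uniqueness~\cite{bennewitz,freiling}. The roughness of the record obstructs the usual asymptotics in most complex directions, and we replace them by a concentration estimate for singular values. The second method, for opposite extreme eigenvalues, extracts time-weighted occupation measures of the record as weak limits.

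Section~\ref{sec:model} defines the augmented filter and treats nondemolition channels. Section~\ref{sec:rec} recovers the records of the other channels and proves the two theorems. The concentration estimate is in the appendix.

\medskip\noindent\textbf{Notation.}
We write $\ii$ for the imaginary unit, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Maps on matrices are regarded as operators for the Hilbert--Schmidt inner product. Given an orthogonal decomposition, $X_{ab}$ is the block of $X$ from summand $b$ to summand $a$, and $\diag X$ is the block-diagonal part. A \emph{Gauss factorization} is a product of a block lower unipotent, an invertible block-diagonal and a block upper unipotent matrix. It is unique when it exists. All $\sigma$-fields are completed.

\section{Augmented filters with unknown efficiencies}\label{sec:model}

\subsection{The linear stochastic master equation}

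Let $\mathbb H=\mathbb C^N$. The coupling strengths are known and are absorbed into the operators. Put $\mathcal D_X(\rho)=X\rho X^*-\frac12(X^*X\rho+\rho X^*X)$ and
\begin{align*}
&\cL(\rho)=-\ii[H,\rho]+\textstyle\sum_{k=1}^{N_D}\mathcal D_{L_k}(\rho)+\sum_{k=1}^{N_J}\mathcal D_{C_k}(\rho)+\sum_{k=1}^{N_P}\mathcal D_{A_k}(\rho),\\
&\cK_k(\rho)=L_k\rho+\rho L_k^*,\qquad \cC_k(\rho)=C_k\rho C_k^*.
\end{align*}

\begin{assumption}[Measurement operators]\label{asm:meas}
The operators $L_k$ and $C_k$ are nonzero and commute with one another. Each $L_k$ is self-adjoint and each $C_k$ is normal. The dark count rates $\theta_k$ are known and positive.
\end{assumption}

No condition is placed on $H=H^*$ or on the $A_k$. The unknown parameter is $\vartheta=(\lambda,\zeta)\in[0,1]^{N_D+N_J}$. Here $\eta_k=\lambda_k^2$ is the efficiency of the $k$-th diffusive channel and $\zeta_k$ is that of the $k$-th counter.

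Fix $T>0$. Under the reference measure $\Q$, with expectation $\E$, the records $Y_k$ are Wiener processes and the records $\mathsf N_k$ are Poisson processes of rates $\theta_k$, all independent. The propagator of the linear SME is defined by $U_0=\mathbf I$ and
\begin{equation}\label{eq:U}
dU_t=\Big[\cL\,dt+\sum_k\lambda_k\cK_k\,dY_k(t)+\sum_k\frac{\zeta_k}{\theta_k}\cC_k\big(d\mathsf N_k(t)-\theta_k\,dt\big)\Big]U_{t-}.
\end{equation}
For an initial state $\rho_0$, the physical law of the record has the positive density $\Tr(U_T(\vartheta)\rho_0)$ with respect to $\Q$, and $U_t\rho_0/\Tr(U_t\rho_0)$ solves the usual nonlinear SME~\cite{barchielli,rouchon}. Almost sure statements therefore mean the same under $\Q$ and under every physical law.

Let $E_t=\exp\sum_k\big(\lambda_k\cK_kY_k(t)-\frac12\lambda_k^2\cK_k^2t\big)$. Between jumps, $E_t^{-1}U_t$ solves an ordinary differential equation. Thus $U_t(\vartheta)$ is defined path by path and is an entire function of $\vartheta\in\mathbb C^{N_D+N_J}$.

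\subsection{Information carried by the augmented filter}

Let $\Theta$ be a countable dense subset of a nonempty open box of parameters. Let $\rho^1,\dots,\rho^{N^2}$ be states that span all matrices, and choose prior probabilities $\pi_{\vartheta,m}(0)>0$. The augmented filter at time $T$ consists of the selection probabilities and conditional states
\[
\pi_{\vartheta,m}(T)=\frac{\pi_{\vartheta,m}(0)\Tr(U_T(\vartheta)\rho^m)}{\mathsf Z},\qquad
\hat\rho_{\vartheta,m}(T)=\frac{U_T(\vartheta)\rho^m}{\Tr(U_T(\vartheta)\rho^m)},\qquad \vartheta\in\Theta,
\]
where $\mathsf Z$ normalizes the probabilities. Let $\cG_T$ be the $\sigma$-field that they generate. Only their values at the single time $T$ are used. When the initial state $\rho_0$ is known, we let $\mathcal P_T$ be the $\sigma$-field generated by the probabilities $\pi_\vartheta(T)\propto\pi_\vartheta(0)\Tr(U_T(\vartheta)\rho_0)$ alone.

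\begin{lemma}\label{lem:cont}
The $\sigma$-fields $\cG_T$ and $\mathcal P_T$ are generated by the entire functions $U_T(\cdot)$ and $\Tr(U_T(\cdot)\rho_0)$, respectively.
\end{lemma}

\begin{proof}
The bank is a function of $U_T(\cdot)$. Conversely, it gives $U_T/\mathsf Z$ on $\Theta$, hence on the box by continuity, and everywhere through the Taylor series. Since $U_T(0)=e^{T\cL}$, it also gives $\mathsf Z$. The same argument applies to $\mathcal P_T$.
\end{proof}

\subsection{Nondemolition channels}

Call a channel \emph{nondemolition} if its map $\cK_k$ or $\cC_k$ commutes with $\cL$. Under the QND assumption of~\cite{liang}, every channel has this property. The following facts are standard; see~\cite{benoist,sarlette} for the explicit QND solution.

\begin{proposition}\label{prop:qnd}
Suppose that Assumption~\ref{asm:meas} holds. The record of a nondemolition channel enters $U_T(\cdot)$ only through its value at time $T$, and this value is $\cG_T$-measurable. A diffusive channel is nondemolition if and only if $L_k$ commutes with $H$ and with every $A_j$.
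\end{proposition}

\begin{proof}
The map of such a channel commutes with all coefficients of~\eqref{eq:U}. The channel therefore contributes the separate factor
\[
e^{\lambda_k\cK_kY_k(T)-\lambda_k^2\cK_k^2T/2}\qquad\text{or}\qquad(\mathbf I+\zeta_k\cC_k/\theta_k)^{\mathsf N_k(T)}e^{-\zeta_k\cC_kT}.
\]
Differentiation at $\vartheta=0$ recovers $Y_k(T)$ or $\mathsf N_k(T)$.

Suppose $[\cL,\cK_k]=0$. Since $\cL^*(\mathbf I)=0$ and $\cK_k$ is self-adjoint, $\cL^*(L_k)=\cL^*(L_k^2)=0$. The identity
\[
\cL^*(L_k^2)-L_k\cL^*(L_k)-\cL^*(L_k)L_k=\textstyle\sum_j[A_j,L_k]^*[A_j,L_k]
\]
gives $[A_j,L_k]=0$, and then $[H,L_k]=0$. The converse is immediate.
\end{proof}

\section{Recovery of the measurement record}\label{sec:rec}

By Lemma~\ref{lem:cont}, we may set all parameters but one to zero. This removes the other records from~\eqref{eq:U}, while their dissipators remain in $\cL$. We can thus study one channel at a time and drop its index. For diffusive channels we use the following hypothesis.

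\begin{assumption}[Spectrum of the diffusive operators]\label{asm:spec}
Each diffusive channel that is not nondemolition satisfies at least one of the following conditions, where the $l_i$ are the eigenvalues of its operator $L$.
\begin{itemize}
\item[\textbf{A2.1}] (No resonance) No two distinct numbers of the form $l_i+l_j$, with $i=j$ allowed, are opposite.
\item[\textbf{A2.2}] (Communicating extremes) Both $\pm\|L\|$ are simple eigenvalues, with projections $\Pi_\pm$. Neither $\Tr(\Pi_-e^{t\cL}\Pi_+)$ nor $\Tr(\Pi_+e^{t\cL}\Pi_-)$ vanishes identically in $t$.
\item[\textbf{A2.3}] (Symmetric qubit) $N=2$ and $\Tr L=0$.
\end{itemize}
\end{assumption}

Condition \textbf{A2.1} holds when $L\ge0$, as for a projection or a truncated photon number. It also holds whenever the eigenvalues avoid finitely many hyperplanes. Condition \textbf{A2.2} holds for $L=J_z$ when the semigroup $e^{t\cL}$ is irreducible. Conditions \textbf{A2.1} and \textbf{A2.3} do not involve $H$ or the $A_k$.

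\subsection{Diffusive channels without resonance}\label{sec:nonres}

Assume \textbf{A2.1} and $[\cL,\cK]\ne0$. Take blocks with respect to the eigenspaces of $\cK$, with the distinct eigenvalues ordered so that $\kappa_1^2>\kappa_2^2>\cdots$. Join $a\ne b$ by an edge when $\cL_{ab}\ne0$ or $\cL_{ba}\ne0$. Each connected component gives a subspace invariant under $\cL$ and $\cK$. By restricting to one of them, we may assume that the graph is connected and has an edge.

Let $Y,Y'$ be conditionally independent copies of the record given $U_T(\cdot)$, and mark the objects built from $Y'$ with a prime. Each copy is a Wiener process, and $U_T(\cdot)=U_T'(\cdot)$. It suffices to prove $Y=Y'$ almost surely, since the conditional law is then a point mass. Set
\[
\Delta_t=Y_t-Y_t',\qquad P_t(\lambda)=U_t(\lambda)U_t'(\lambda)^{-1},\qquad U_{s,t}=U_tU_s^{-1}.
\]
The block $a$ of $E_t$ is the scalar $e_a(t)=\exp(\lambda\kappa_aY_t-\lambda^2\kappa_a^2t/2)$. Path by path,
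\begin{equation}\label{eq:ode}
\frac{d}{dt}(E_t^{-1}U_t)=E_t^{-1}\cL U_t,\qquad \frac d{dt}(E_t^{-1}P_tE_t')=E_t^{-1}[\cL,P_t]E_t'.
\end{equation}
No stochastic calculus will be applied to the pair $(Y,Y')$.

The propagators grow like $e^{c|\lambda|^2}$. We first show that this growth cancels in $P_t$.

\begin{lemma}\label{lem:order}
For each $t\in[0,T]$, the entire function $P_t$ almost surely has order at most one.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ and a large $|\lambda|$. By It\^o's formula, every exterior power $\wedge^rU$ satisfies an equation covered by Lemma~\ref{lem:lyap}. Hence there are deterministic numbers $\chi_1,\chi_2,\dots$, depending on $\lambda$, and a random $\mathsf e\ge1$ with $\E\mathsf e\le C|\lambda|^{1+\epsilon}$, such that
\[
\big|\log\|\wedge^rG\|-\tau(\chi_1+\dots+\chi_r)\big|\le\mathsf e\qquad\text{for all }r.
\]
Here $G$ is any of $U_t,U_t',U_{t,T},U_{t,T}',U_T$, and $\tau$ is the length of its time interval.

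In this proof, indices refer to scalar entries. Take a singular value decomposition $U_T=W\Sigma V^*$ with decreasing singular values, so that $\Sigma_{rr}=e^{T\chi_r+O(\mathsf e)}$. Write $U_tV=\mathsf O\mathsf R$ with $\mathsf O$ unitary and $\mathsf R$ upper triangular. Applying $\wedge^rU_t$ to the wedge of the first $r$ columns of $V$ gives
\[
\|\wedge^rU_T\|/\|\wedge^rU_{t,T}\|\le|\mathsf R_{11}\cdots\mathsf R_{rr}|\le\|\wedge^rU_t\|.
\]
Thus $|\mathsf R_{rr}|=e^{t\chi_r+O(\mathsf e)}$. The upper triangular matrix $\mathsf S=\Sigma\mathsf R^{-1}$ equals $W^*U_{t,T}\mathsf O$. For $j\ge r$, its minor with rows $1,\dots,r$ and columns $1,\dots,r-1,j$ yields
\[
|\mathsf S_{11}\cdots\mathsf S_{r-1,r-1}\mathsf S_{rj}|\le\|\wedge^rU_{t,T}\|,\qquad\text{hence}\qquad|\mathsf S_{rj}|\le e^{(T-t)\chi_r+O(\mathsf e)}.
\]
Let $\chi$ be the diagonal matrix of the $\chi_r$. The entries of $e^{t\chi}\mathsf R^{-1}$ and the reciprocal of its determinant are bounded by $e^{O(\mathsf e)}$. Therefore $U_tVe^{-t\chi}$ and its inverse have norms at most $e^{O(\mathsf e)}$. Since $U_T'=U_T$, the same holds for $U_t'Ve^{-t\chi}$ with the same $V$. Taking the quotient, we obtain
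\[
\E\log^+\|P_t(\lambda)\|\le C|\lambda|^{1+\epsilon}.
\]

The function $\log^+\|P_t\|$ is subharmonic. Its maximum on $|\lambda|=2^n$ is at most three times its mean on $|\lambda|=2^{n+1}$. By Markov's inequality and the Borel--Cantelli lemma, this maximum is almost surely $O(2^{n(1+2\epsilon)})$.
\end{proof}

Near the imaginary axis, precise asymptotics follow from a triangular normalization of the kind used by Beals and Coifman~\cite{beals}.

\begin{lemma}\label{lem:sector}
Almost surely $\Delta_T=0$, and there is $\varepsilon>0$ such that
\[
P_t(\lambda)=(\mathbf I+o(1))\,e^{\lambda\cK\Delta_t}\,(\mathbf I+o(1))
\]
as $\lambda\to\infty$ in the sector $|\Re\lambda|\le\varepsilon|\lambda|$, uniformly in $t\in[0,T]$.
\end{lemma}

\begin{proof}
For $R$ with $\diag R=0$, put $F(R)=\cL(\mathbf I+R)-(\mathbf I+R)\diag(\cL(\mathbf I+R))$. Then $\diag F(R)=0$. Let $t_{ab}=0$ for $a>b$ and $t_{ab}=T$ for $a<b$, and consider
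\begin{equation}\label{eq:ric}
R_{ab}(t)=\int_{t_{ab}}^t\frac{e_a(t)e_b(s)}{e_b(t)e_a(s)}F_{ab}(R(s))\,ds,\qquad a\neq b.
\end{equation}
With $u=|t-s|$, L\'evy's modulus of continuity gives $|Y_t-Y_s|\le C\sqrt{u\log(eT/u)}$ for a random $C$. For small $\varepsilon$, the modulus of the kernel in~\eqref{eq:ric} is therefore at most
\[
\exp\Big(C'\varepsilon|\lambda|\sqrt{u\log(eT/u)}-2c|\lambda|^2u\Big)\le(eT/u)^{1/2}e^{-c|\lambda|^2u},
\]
where $c>0$ because the $\kappa_a^2$ are distinct. The integral of this bound is $O(1/|\lambda|)$. For large $|\lambda|$, the right side of~\eqref{eq:ric} is thus a contraction of the unit ball for the supremum norm, and its fixed point is $O(1/|\lambda|)$.

Define $D_0=\mathbf I$ and $\dot D_t=\diag(\cL(\mathbf I+R(t)))D_t$. Then $D_t\to e^{t\diag\cL}$ uniformly, and substitution in~\eqref{eq:ode} shows that
\[
U_t=(\mathbf I+R(t))\,E_tD_t\,(\mathbf I+R(0))^{-1}.
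\]
At $t=T$ this is a Gauss factorization. Repeating the construction for $Y'$, we get $R(0)=R'(0)$ and $E_TD_T=E_T'D_T'$. The second equality gives $e^{\lambda\cK\Delta_T}\to\mathbf I$, so $\Delta_T=0$. The first gives $P_t=(\mathbf I+R(t))e^{\lambda\cK\Delta_t}D_t(D_t')^{-1}(\mathbf I+R'(t))^{-1}$.
\end{proof}

\begin{proposition}\label{prop:nonres}
Under Assumption~\ref{asm:meas}, if a diffusive channel satisfies \textbf{A2.1} and is not nondemolition, then its path on $[0,T]$ is $\cG_T$-measurable.
\end{proposition}

\begin{proof}
Let $Q_t(\lambda)=P_t(\lambda)-e^{\lambda\cK\Delta_t}$ and $q(t)=\sup_{\xi\in\mathbb R}\|Q_t(\ii\xi)\|$. By Lemma~\ref{lem:sector}, $Q_t(\ii\xi)\to0$ uniformly in $t$ as $|\xi|\to\infty$. Hence $q$ is finite and continuous. We claim that
\begin{equation}\label{eq:type}
\|Q_t(\lambda)\|\le q(t)\,\|e^{\lambda\cK\Delta_t}\|,\qquad \lambda\in\mathbb C,\ t\in[0,T].
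\end{equation}
Let $t$ be rational and $\sigma=\max_a\kappa_a\Delta_t$. In the right half-plane, $e^{-\sigma\lambda}Q_t(\lambda)$ is bounded on the sector of Lemma~\ref{lem:sector}. The remaining angle has opening less than $\pi$. By Lemma~\ref{lem:order} and the Phragm\'en--Lindel\"of theorem, the function is bounded there too. It is then bounded by its supremum $q(t)$ on the imaginary axis. The left half-plane is treated in the same way, and continuity extends~\eqref{eq:type} to all $t$.

Note that $Q_t(0)=0$. If $\Delta_t=0$, Liouville's theorem gives $P_t=\mathbf I$ and $q(t)=0$. If $\Delta_t>0$, we combine~\eqref{eq:type} with the Schwarz lemma on $|\lambda|\le1/\Delta_t$. With $\bar\kappa=\max_a\kappa_a$, this gives
\begin{equation}\label{eq:schwarz}
\|Q_t(\lambda)\|\le Cq(t)\,m_t(\lambda),\qquad m_t(\lambda):=\min\{1,\lambda\Delta_t\}e^{\lambda\bar\kappa\Delta_t},\qquad\lambda>0.
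\end{equation}

Suppose $\Delta\not\equiv0$. After exchanging the two paths if necessary, there is an interval $(t_0,t_1)$ on which $\Delta>0$ and at whose ends $\Delta$ vanishes. By connectedness, choose $a\ne b$ with $\cL_{ab}\ne0$ and $\bar\kappa\in\{\kappa_a,\kappa_b\}$. Let $\varphi$ be a real-valued, real-linear functional with $\varphi(\cL_{ab})=\operatorname{sign}(\kappa_b-\kappa_a)$. Since $P_{t_0}=P_{t_1}=\mathbf I$, equation~\eqref{eq:ode} gives
\begin{equation}\label{eq:zero}
\int_{t_0}^{t_1}\frac{e_b'(t)}{e_a(t)}\,\varphi\big([\cL,P_t]_{ab}\big)\,dt=0,\qquad\lambda>0.
\end{equation}
Now $[\cL,P_t]_{ab}=(e^{\lambda\kappa_b\Delta_t}-e^{\lambda\kappa_a\Delta_t})\cL_{ab}+[\cL,Q_t]_{ab}$. By~\eqref{eq:schwarz}, for some $c_1>0$,
\[
\varphi\big([\cL,P_t]_{ab}\big)\ge(c_1-Cq(t))\,m_t(\lambda).
\]
The weight in~\eqref{eq:zero} equals $\exp(c\lambda^2t+O(\lambda))$, where $c=(\kappa_a^2-\kappa_b^2)/2\ne0$.

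If $c>0$, choose $\delta>0$ so small that $t_1-3\delta>t_0$ and $Cq\le c_1/2$ on $[t_1-3\delta,t_1]$. The integrand is nonnegative on this interval, and $[t_1-2\delta,t_1-\delta]$ contributes at least $\exp(c\lambda^2(t_1-2\delta)-O(\lambda))$. The contribution of $[t_0,t_1-3\delta]$ has modulus at most $\exp(c\lambda^2(t_1-3\delta)+O(\lambda))$. This contradicts~\eqref{eq:zero} as $\lambda\to\infty$. If $c<0$, the same argument applies at $t_0$. Hence $Y=Y'$.
\end{proof}

\subsection{Diffusive channels with opposite extreme eigenvalues}\label{sec:res}

The operators $\sigma_z$ and $J_z$ violate \textbf{A2.1}, and we treat them by another method. Assume in this subsection that $\pm\|L\|$ are simple eigenvalues of $L$. After rescaling $\lambda$, the spectrum of $\cK$ lies in $[-1,1]$, and $\pm1$ are simple eigenvalues with eigenvectors $\Pi_\pm$. We index blocks by the eigenvalues, which we call \emph{letters}. The letters $\pm1$ are \emph{outer} and the others are \emph{inner}.

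Let $r_\pm=-\Tr(\Pi_\pm\cL\Pi_\pm)\ge0$ be the escape rates. Put $r(\pm1)=r_\pm$, and $r=0$ on inner letters. For a word $w=(w_0,\dots,w_n)$, define
\begin{align*}
c_w&=\tilde\cL_{w_nw_{n-1}}\cdots\tilde\cL_{w_1w_0},\qquad\text{where }\tilde\cL=\cL+r(\cK),\\
J_w(\xi)&=\int_{0<t_1<\dots<t_n<T}\exp\Big(\ii\xi\int_0^Tx\,dY-\int_0^T\Big[\frac{\xi^2}2(1-x^2)+r(x)\Big]dt\Big)dt_1\cdots dt_n.
\end{align*}
Here $x$ is the step function with successive values $w_0,\dots,w_n$ and jump times $t_1,\dots,t_n$. Letters may repeat. The Dyson series for $M(\xi):=e^{-\xi^2T/2}U_T(\ii\xi)$ reads
\begin{equation}\label{eq:dyson}
M_{ba}(\xi)=\sum_{w\text{ from }a\text{ to }b}c_wJ_w(\xi).
\end{equation}

A word that begins and ends with outer letters splits, at its outer letters, into excursions. An excursion is a \emph{crossing} if its ends differ and a \emph{loop} otherwise. The scalar $c_w$ is the product of the coefficients of the excursions. Set
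\[
\ord(w)=2\,(\text{number of inner letters})+(\text{number of crossings}).
\]

Consider finitely many such words $w^j$, with signs $\epsilon_j=\pm1$. An \emph{interleaving} is an ordering of all their jumps that respects the order within each word. It defines a sequence of configurations $(x^j)_j$. A configuration is \emph{slow} if
\[
\varrho:=\tfrac12\Big(\sum_j\epsilon_jx^j\Big)^2+\tfrac12\sum_j\big(1-(x^j)^2\big)
\]
vanishes, and \emph{fast} otherwise. A \emph{move} is the passage from one slow configuration to the next slow one.

We write $\rightharpoonup$ for weak convergence in $L^2$ as $\xi\to+\infty$. Closed subspaces of $L^2$ are weakly closed, so weak limits preserve measurability with respect to any given $\sigma$-field.

\begin{lemma}[Power counting]\label{lem:power}
\textup{(i)} Let $\mathcal W$ be a set of words of order at least $n$ between two fixed outer letters. Then $\|\sum_{w\in\mathcal W}c_wJ_w(\xi)\|_p=O(\xi^{-n})$ for every $p<\infty$.

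\textup{(ii)} Suppose that the first and last configurations of $(w^j,\epsilon_j)_j$ are slow, and let $h_j\in\mathbb R$. Then
\[
\prod_j\xi^{\ord(w^j)}J_{w^j}\big(\epsilon_j(\xi+h_j)\big)\rightharpoonup\sum\Big(\prod_{\rm fast}\varrho^{-1}\Big)\int\prod_j e^{\ii\epsilon_jh_j\int_0^Tx^jdY-\int_0^Tr(x^j)dt}\,ds.
\]
The sum is over the interleavings in which every move consists of exactly two crossings or exactly one loop. The integral is over the ordered times $s$ of the moves, which are performed instantaneously.
\end{lemma}

\begin{proof}
Let $f$ be a real step function. By Gaussian integration, $\E[e^{\ii\int f\,dY}\prod_jJ_{w^j}(\epsilon_j(\xi+h_j))]$ is the sum over interleavings of the integrals of $\exp(-\int_0^T\Lambda\,dt)$ over the jump times, where
\[
\Lambda=\tfrac12\Big(f+\sum_j\epsilon_j(\xi+h_j)x^j\Big)^2+\sum_j\Big[\tfrac12(\xi+h_j)^2\big(1-(x^j)^2\big)+r(x^j)\Big].
\]
On slow configurations, $\Lambda$ is nonnegative and independent of $\xi$. On fast ones, $\Lambda=\xi^2\varrho+O(\xi)$. Suppose the first and last configurations are slow. An interleaving with $n_0$ moves and $n_1$ fast configurations then contributes at most $(C\xi^{-2})^{n_1}T^{n_0}/n_0!$.

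A move with $n_i$ inner letters, $n_c$ crossings and $n_l$ loops has $n_i+n_c+n_l$ jumps, hence $n_i+n_c+n_l-1$ fast configurations. The number $n_c$ is even, because $\sum_j\epsilon_jx^j$ vanishes at both ends. So there are at least $n_i+n_c/2$ fast configurations, with equality exactly when $(n_c,n_l)$ is $(2,0)$ or $(0,1)$. Summing over moves gives $2n_1\ge\sum_j\ord(w^j)$.

For (i), expand an even moment using $\overline{J_w(\xi)}=J_w(-\xi)$, with $f=0$. The absolute coefficients of all interleaved words with $n_0+n_1$ jumps sum to at most $C^{n_0+n_1}$. The series over $n_0$ and $n_1$ therefore converges for large $\xi$ and has the stated size.

For (ii), the same bound on moments and H\"older's inequality show that the product is bounded in $L^2$. Rescale the fast durations by $\xi^2$. By dominated convergence, each yields a factor $\varrho^{-1}$, and only the interleavings with $2n_1=\sum_j\ord(w^j)$ survive. This proves convergence against the variables $e^{\ii\int f\,dY}$, which are total in $L^2(\sigma(Y))$.
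\end{proof}

Put $X_s=2Y_s-Y_T$. This is $\int x\,dY$ for a single jump from $1$ to $-1$ at time $s$. For a real continuous function $g$, let
\[
I_g(h)=\int_0^Tg(s)e^{\ii hX_s}\,ds.
\]
An unweighted occupation measure does not determine a one-dimensional Brownian path~\cite{warren}. An injective weight changes this. The product rule in the next proof is a Fourier form of the known quadratic variation of local time in the space variable~\cite{bouleau}.

\begin{lemma}\label{lem:occ}
Let $\cG$ be a $\sigma$-field. If $g$ is injective and $I_g(h)$ is $\cG$-measurable for all real $h$, then $Y$ is $\cG$-measurable.
\end{lemma}

\begin{proof}
The functions $g\in C([0,T])$ for which all $I_g(h)$ are $\cG$-measurable form a closed subspace $\mathcal A$. The integral $I_g$ is $J_{(1,-1)}$ with the weight $e^{-\int r(x)}$ replaced by $g$. The proof of Lemma~\ref{lem:power}(ii) therefore gives
\begin{equation}\label{eq:prod}
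\xi^2I_{g_1}(\xi+h)I_{g_2}(-\xi)\rightharpoonup I_{g_1g_2}(h).
\end{equation}
Indeed there are two interleavings, each with one fast configuration, where $\varrho=2$. Thus $\mathcal A$ is an algebra. By the Stone--Weierstrass theorem, it contains every continuous function vanishing on the zero set of $g$, which has at most one point. Differentiating at $h=0$ gives the integral of $X$ against every such function. This determines $X$, and $Y_s=(X_s+X_T)/2$.
\end{proof}

From now on, $g(s)=e^{-r_+s-r_-(T-s)}$.

\begin{lemma}\label{lem:gamma}
Suppose $\Tr(\Pi_-e^{t\cL}\Pi_+)\not\equiv0$. Let $m$ be the least number of inner letters in a crossing from $1$ to $-1$ with nonzero coefficient. Then there is $\Gamma>0$ such that
\[
\xi^{4m+2}M_{-+}(\xi+h)\overline{M_{-+}(\xi)}\rightharpoonup\Gamma\,I_{g^2}(h),\qquad h\in\mathbb R.
\]
\end{lemma}

\begin{proof}
Such a crossing exists by~\eqref{eq:dyson} at $\xi=0$, applied with an arbitrary horizon. Every word from $1$ to $-1$ with nonzero coefficient has order at least $2m+1$. Equality holds only for the crossings $(1,u,-1)$, where $u$ is a word of $m$ inner letters. Write $c_u$ for their coefficients. Lemma~\ref{lem:power} gives the limit, with
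\begin{equation}\label{eq:Gamma}
\Gamma=\sum_{|u|=|v|=m}c_u\bar c_v\sum_{\text{interleavings}}\ \prod_{\rm fast}\varrho^{-1}.
\end{equation}

It remains to exclude cancellation in~\eqref{eq:Gamma}. Let $W$ be a two-sided Wiener process. For words in inner letters, define the bounded processes
\[
Z_\emptyset(t)=e^{2\ii W_t},\qquad Z_{ua}(t)=\int_{-\infty}^te^{\ii(1+a)(W_t-W_s)-(1-a^2)(t-s)/2}Z_u(s)\,ds.
\]
The processes $e^{-2\ii W}Z_u$ are jointly stationary, and for $t\geq 0$,
\begin{equation}\label{eq:Z}
dZ_{ua}=\big(Z_u-(1+a)Z_{ua}\big)dt+\ii(1+a)Z_{ua}\,dW.
\end{equation}
The process $Z_\emptyset$ satisfies the same equation with $a=1$ and no source term.

Keep the $c_u$ fixed and omit $r$ from the integrals $J$, which does not affect~\eqref{eq:Gamma}. With $W_t=\xi Y_{t/\xi^2}$ on $[0,\xi^2T]$, we have
\[
\xi^{2m+2}e^{\ii\xi Y_T}J_{(1,u,-1)}(\xi)=\int_0^{\xi^2T}Z_u\,dt+O(1),
\]
since the contribution of negative times to $Z_u(t)$ decays exponentially. Hence
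\[
\Gamma=\lim_{\tau\to\infty}\frac1\tau\,\E\Big|\int_0^\tau\sum_{|u|=m}c_uZ_u\,dt\Big|^2.
\]
By~\eqref{eq:Z}, $Z_{ua}\,dt=\ii Z_{ua}\,dW+(Z_u\,dt-dZ_{ua})/(1+a)$. Iterating, the last integral equals $\ii\int_0^\tau\sum_{|u|\le m}\beta_uZ_u\,dW+O(1)$, where $\beta_u=c_u$ for $|u|=m$. Thus $\Gamma=\E|\sum_u\beta_uZ_u(t)|^2$ for every $t$.

If $\Gamma=0$, the processes $Z_u$ satisfy a nontrivial linear relation. Choose a relation whose longest word is as short as possible. This word is not empty; let $a$ be its last letter. Taking martingale parts multiplies each coefficient by $\ii(1+\text{last letter})$. By iteration and a Vandermonde argument, the terms ending in $a$ form a relation by themselves. By~\eqref{eq:Z}, its drift is the same relation with the last letter deleted. This contradicts minimality.
\end{proof}

\begin{proposition}\label{prop:res}
Under Assumption~\ref{asm:meas}, if a diffusive channel satisfies \textbf{A2.2} or \textbf{A2.3} and is not nondemolition, then its path on $[0,T]$ is $\cG_T$-measurable.
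\end{proposition}

\begin{proof}
\textbf{Case $r_+\ne r_-$.} Under \textbf{A2.3}, trace preservation gives $r_\pm=\Tr(\Pi_\mp\cL\Pi_\pm)$. Changing the signs of $L$ and $\lambda$ if necessary, we may then assume $r_+>0$. So Lemma~\ref{lem:gamma} applies under either condition. Since $g^2$ is injective, Lemma~\ref{lem:occ} gives the result.

\smallskip
\textbf{Case $r_+=r_-=r$.} Here \textbf{A2.3} implies \textbf{A2.2}. This is clear if $r>0$. If $r=0$, every $A_k$ is diagonal in the eigenbasis of $L$. By Proposition~\ref{prop:qnd}, $H$ is then not diagonal, and $\Tr(\Pi_\mp\cL^2\Pi_\pm)=2|H_{+-}|^2>0$.

Assume \textbf{A2.2}. Let $m',\Gamma'$ be the constants of Lemma~\ref{lem:gamma} for crossings from $-1$ to $1$, and put $n=2m+2m'+3$. The weight $g$ is now constant, so we recover the order of time from round trips.

By Lemma~\ref{lem:power}(i), $M_{++}(\xi+h)\overline{M_{++}(\xi)}\to e^{-2rT}e^{\ii hY_T}$ in $L^2$. Hence $Y_T$ and $S(\xi):=e^{-\ii\xi Y_T}M_{++}(\xi)$ are $\cG_T$-measurable. Let $\nabla S(\xi)=S(\xi+1)-S(\xi)$.

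Consider first the words in $S$ that avoid the letter $-1$. Their integrands depend on $\xi$ through $\exp(\ii\xi G-\xi^2v/2)$, where $v=\int(1-x^2)dt$ and $G=\int(x-1)dY$. The Gaussian variable $G$ has variance at most $Cv$. By scaling, the $n$-th derivative in $\xi$ is $O(\xi^{-n})$ in every $L^p$, uniformly in $x$. The Dyson weights are summable, so these words contribute $O(\xi^{-n})$ to $\nabla^nS$.

The words with nonzero coefficient that visit $-1$ have order at least $n-1$. Equality holds only for a shortest downward crossing $u$ followed by a shortest upward crossing $u'$. By Lemma~\ref{lem:power}(i), the $\cG_T$-measurable variables
\[
F_\xi=\xi^{2n-2}\,\nabla^nS(\xi)\,\overline{M_{-+}(\xi+h_1)}\;\overline{M_{+-}(\xi+h_2)}
\]
are bounded in $L^2$. Up to a vanishing error, we may keep only the words $uu'$ in $S$, and the shortest crossings $v$ and $v'$ in the other two factors.

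Expand $\nabla^nS(\xi)$ in terms of $S(\xi+j)$, $0\le j\le n$. Regard $e^{-\ii\xi Y_T}=e^{rT}J_{(1)}(-\xi)$ as a fourth factor. The first and last configurations are then slow, and Lemma~\ref{lem:power}(ii) applies. The crossings $u,u',v,v'$ change the signed sum of letters by $-2,2,2,-2$, respectively. There are thus two ways to pair them into moves.
\begin{itemize}
\item Pair $u$ with $u'$ and $v$ with $v'$. The limiting path of the word $uu'$ is constant. The limit does not depend on $j$, so $\nabla^n$ annihilates it.
\item Pair $u$ with $v$ at time $s$, and $u'$ with $v'$ at time $t>s$. The values of $\varrho$ in these moves are those defining $\Gamma$ and $\Gamma'$. The phase of $S(\xi+j)$ contributes $e^{\ii j(X_s-X_t)}$.
\end{itemize}
Consequently,
\[
F_\xi\rightharpoonup e^{-3rT}\,\Gamma\Gamma'\iint_{0<s<t<T}\big(e^{\ii(X_s-X_t)}-1\big)^ne^{-\ii h_1X_s+\ii h_2X_t}\,ds\,dt.
\]
Let $\nu$ be the image of Lebesgue measure on $\{0<s<t<T\}$ under $(s,t)\mapsto(X_s,X_t)$. By Fourier inversion, $(e^{\ii(x-y)}-1)^n\nu(dx,dy)$ is $\cG_T$-measurable. By Fubini's theorem, $\nu$ almost surely gives no mass to $\{x-y\in2\pi\mathbb Z\}$. Hence $\nu$ itself is measurable. The Fourier transform of its first marginal is $\int_0^T(T-s)e^{\ii hX_s}ds$, and Lemma~\ref{lem:occ} applies.
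\end{proof}

\subsection{Jump channels}

For counters no spectral hypothesis is needed, and the clicks can be read off one at a time.

\begin{proposition}\label{prop:jump}
Under Assumption~\ref{asm:meas}, if a counting channel is not nondemolition, then its path on $[0,T]$ is $\cG_T$-measurable.
\end{proposition}

\begin{proof}
Between clicks the generator is $\cL-\zeta\cC$, and each click multiplies $U$ by $B=\mathbf I+\zeta\cC/\theta$. The map $\cC$ is normal. Take blocks with respect to its distinct eigenvalues $\mu_a$. Choose a ray $\zeta=\tau e^{\ii\phi}$, $\tau\to\infty$, on which the numbers $\nu_a=-\Re(\mu_ae^{\ii\phi})$ are distinct, and order the blocks so that $\nu_1>\nu_2>\cdots$.

By analytic perturbation theory~\cite[Chapter II]{kato}, there is a matrix $V(\zeta)$, holomorphic at infinity with $V(\infty)=\mathbf I$, such that $\Lambda=V^{-1}(\cL-\zeta\cC)V$ is block diagonal. Then $\Lambda=-\zeta\cC+\diag\cL+O(1/\zeta)$, and $\tilde B=V^{-1}BV$ satisfies
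\[
\theta\tilde B=\theta\mathbf I+V^{-1}\cL V-\Lambda=\theta\mathbf I+\zeta\cC+(\cL-\diag\cL)+O(1/\zeta).
\]
Since $\theta>0$ and at most one $\mu_a$ vanishes, each leading block minor of $\theta\tilde B$ is asymptotic to that of $\theta\mathbf I+\zeta\cC$. So there is a Gauss factorization $\tilde B=n_-dn_+$ with factors meromorphic at infinity. Since $\cL\ne\diag\cL$, at least one of $n_\pm$ differs from $\mathbf I$.

Call a function on the ray \emph{tame} if it grows at most polynomially, and \emph{negligible} if it decays exponentially. For clicks at $0<t_1<\dots<t_n<T$ with $n\ge1$, we claim that
\begin{equation}\label{eq:pingpong}
V^{-1}U_TV=e^{(T-t_n)\Lambda}(n_-+\epsilon_-)\,d_ne^{(t_n-t_1)\Lambda}\,(n_++\epsilon_+)e^{t_1\Lambda}.
\end{equation}
Here $\epsilon_-$ and $\epsilon_+$ are negligible and strictly block lower and upper triangular, respectively, and $d_n^{\pm1}$ are tame and block diagonal.

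This is clear for $n=1$. Add a click after a further time $s>0$. The matrix $e^{s\Lambda}(n_-+\epsilon_-)e^{-s\Lambda}$ differs negligibly from $\mathbf I$. Multiplying it on the left by $\tilde B$ gives a matrix whose Gauss factors differ negligibly from $n_-,d,n_+$. Move the new upper factor to the right through $e^{s\Lambda}d_ne^{(t_n-t_1)\Lambda}$. It then differs negligibly from $\mathbf I$. This proves~\eqref{eq:pingpong} by induction.

The upper Gauss factor of $V^{-1}U_TV$ is therefore $e^{-t_1\Lambda}(n_++\epsilon_+)e^{t_1\Lambda}$, or $\mathbf I$ if there is no click. Suppose $(n_+)_{ab}\not\equiv0$ for some $a<b$. A nonzero function meromorphic at infinity is bounded below by a power of $\tau$. If there is a click, the $(a,b)$ block of the upper factor thus has norm $\exp(-(\nu_a-\nu_b)t_1\tau+O(\log\tau))$. Hence $U_T(\cdot)$ tells whether a click occurred and, if so, gives $t_1$. Remove the factor $Be^{t_1(\cL-\zeta\cC)}$ on the right and repeat. If $n_+=\mathbf I$, use the lower factor in the same way, starting from the last click.
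\end{proof}

\begin{remark}
Dark counts cannot simply be omitted. If $\theta=0$ and $C$ is a rank-one projection, each click applies a multiple of the rank-one map $\cC$. The filter is then unchanged when the gaps between consecutive clicks are permuted.
\end{remark}

\subsection{The all-or-nothing law}

We can now describe $\cG_T$ exactly.

\begin{theorem}[Memory of the augmented filter]\label{thm:main}
Suppose that Assumptions~\ref{asm:meas} and~\ref{asm:spec} hold, and let $T>0$. Then $\cG_T$ is generated by the values at time $T$ of the records of the nondemolition channels, together with the whole paths on $[0,T]$ of the records of all other channels. In particular, if no channel is nondemolition, the complete record is almost surely a measurable function of the augmented filter at time $T$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cont} and Proposition~\ref{prop:qnd}, the bank is a function of the listed data, and the terminal values are $\cG_T$-measurable. The paths are $\cG_T$-measurable by Propositions~\ref{prop:nonres}, \ref{prop:res} and~\ref{prop:jump}.
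\end{proof}

\begin{remark}
Take finite grids increasing to $\Theta$. The $\sigma$-fields of the corresponding banks increase to $\cG_T$. In the setting of Theorem~\ref{thm:main}, consider a channel that is not nondemolition. By martingale convergence, the best mean-square reconstruction of any past value of its record from the finite bank converges to that value.
\end{remark}

\subsection{Recovery from the selection probabilities alone}

For the readout of a relaxing qubit, neither the conditional states nor several initial states are needed. Let $N=2$, $N_D=1$, $N_J=0$ and $L=l\sigma_z$ with $l>0$. The downward and upward transition rates are $r_\pm=\sum_k|\langle\mp|A_k|\pm\rangle|^2$. Put $p_\pm=\Tr(\Pi_\pm\rho_0)$.

\begin{theorem}[The posterior determines the record]\label{thm:weights}
In this model, let $H$ be arbitrary and $r_+>r_-$. Suppose that either $r_-=0$ and $\rho_0\ne\Pi_-$, or $\rho_0=\Pi_+$. Then
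\[
\mathcal P_T=\sigma(Y_t:t\le T).
\]
Consequently, every statistic that is sufficient for the efficiency on a nondegenerate interval almost surely determines the whole record.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cont}, $z(\xi)=\Tr(M(\xi)\rho_0)$ is $\mathcal P_T$-measurable. In~\eqref{eq:dyson}, the words containing an inner letter contribute $O(\xi^{-2})$, as one sees by integrating the duration of that letter. The remaining words with at least two crossings contribute $O(\xi^{-2})$ in $L^4$, by Lemma~\ref{lem:power}(i). Our hypotheses give $p_+r_+>0$ and $p_-r_-=0$. With $a_\pm=p_\pm e^{-r_\pm T}$, we obtain
\[
z(\xi)=z_0(\xi)+p_+r_+I_g(\xi)+O(\xi^{-2})\ \text{ in }L^4,\qquad z_0(\xi)=a_+e^{\ii\xi Y_T}+a_-e^{-\ii\xi Y_T}.
\]
Hence $z(\xi+h)\overline{z(\xi)}\rightharpoonup a_+^2e^{\ii hY_T}+a_-^2e^{-\ii hY_T}$. The real and imaginary parts of this limit give $\cos(hY_T)$ and $(a_+-a_-)\sin(hY_T)$. So $z_0$ is $\mathcal P_T$-measurable. By~\eqref{eq:prod},
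\[
\xi^2\,(z-z_0)(\xi+h)\,\overline{(z-z_0)(\xi)}\rightharpoonup(p_+r_+)^2I_{g^2}(h).
\]
Since $g^2$ is injective, Lemma~\ref{lem:occ} proves the first claim. The second follows because, in a family of equivalent laws, the likelihood ratios are measurable with respect to every sufficient $\sigma$-field~\cite{bahadur}.
\end{proof}

For diagonal $H$ and $r_\pm=0$, the single number $Y_T$ is sufficient, by Proposition~\ref{prop:qnd}. If $\rho_0\ne\Pi_-$, an arbitrarily small decay rate makes the whole path necessary.

\section{Conclusion}

Under Assumptions~\ref{asm:meas} and~\ref{asm:spec}, a bank of filters over dense efficiencies and spanning initial states keeps either one number or the whole record from each channel. In this class, exact compression of a channel is possible precisely when the channel is nondemolition. For the relaxing qubit of Theorem~\ref{thm:weights}, the likelihood of the efficiency already holds the whole record.

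We have not settled the resonant self-adjoint operators outside \textbf{A2.2} and \textbf{A2.3}, such as a multi-qubit parity or $\diag(3,-1)$. Diffusive operators that are not self-adjoint, as in fluorescence, also remain open. Finally, our reconstruction passes through analytic continuation and gives no stability estimate. It does not rule out accurate approximate summaries, and it would be useful to know how fine a grid is needed to resolve the record at a given precision.

\appendix
\section{Growth of linear stochastic flows at large coupling}

We use the Carbery--Wright inequality~\cite[Theorem 8]{carbery} in the following form. There is an absolute constant $c$ such that every nonzero real polynomial $F$ of degree at most $\nu$ in independent Gaussian variables satisfies
\[
\Q(|F|\le\alpha\|F\|_2)\le c\,\nu\,\alpha^{1/\nu},\qquad\alpha>0.
\]
By $L^2$ approximation, this extends to the sum of the Wiener chaoses of degree at most $\nu$. For complex $F$, we apply it to whichever of the real and imaginary parts has the larger norm.

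\begin{lemma}\label{lem:lyap}
Let $\mathsf A(\lambda)$ and $\mathsf B(\lambda)$ be $d\times d$ matrix polynomials of degrees at most two and one, respectively. Let $G_{s,t}$ be the propagator of $dG=\mathsf AG\,dt+\mathsf BG\,dY$. There is a real function $\chi(\lambda)$ such that, for each $\epsilon>0$ and all complex $\lambda$ of large modulus,
\[
\sup_{t\le T}\E\big|\log\|G_{0,t}\|-\chi(\lambda)t\big|\le C_\epsilon|\lambda|^{1+\epsilon}.
\]
\end{lemma}

\begin{proof}
Put $\delta=|\lambda|^{-2}$ and $\ell=\log|\lambda|$. By Brownian scaling, $\|G_{s,t}^{\pm1}\|$ is bounded in every $L^p$ when $t-s\le\delta$.

Let $\mathbb K$ be the algebraically closed field of convergent Puiseux series at infinity. We evaluate its elements on a fixed branch, where they grow at most polynomially. Choose a basis over $\mathbb K$ in which $(\mathsf A,\mathsf B)$ is block triangular with irreducible diagonal pairs. This changes $\log\|G\|$ by $O(\ell)$. In the new basis,
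\begin{equation}\label{eq:short}
\big\|\log^+\|G_{s,t}^{\pm1}\|\big\|_p\le C_p\ell,\qquad t-s\le\delta,
\end{equation}
and the same holds for each diagonal block. Steps 1--3 concern one irreducible block.

\smallskip\noindent\textit{Step 1: Spanning.}
Let $\mathfrak A$ be the unital $\mathbb K$-algebra generated by $\mathsf B_j=\mathrm{ad}_{\mathsf A}^j\mathsf B$, $j\ge0$. It is stable under $\mathrm{ad}_{\mathsf A}$. So is its radical, which in characteristic zero equals $\{a\in\mathfrak A:\Tr(ab)=0\text{ for all }b\in\mathfrak A\}$. The ranges of the elements of the radical thus span a proper subspace invariant under $\mathsf A$ and $\mathsf B$. Hence the radical is zero.

Derivations of a semisimple algebra over $\mathbb K$ are inner. Therefore $\mathsf A=a+c$, where $a\in\mathfrak A$ and $c$ commutes with $\mathfrak A$. Then $c$ commutes with $\mathsf A$ and $\mathsf B$, so it is scalar by Schur's lemma. Thus $\mathsf A\in\mathfrak A$, and $\mathfrak A$ is the full matrix algebra by Burnside's theorem.

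Express the matrix units as $\mathbb K$-linear combinations of products of the $\mathsf B_j$. We obtain $n_0$ and $C$ such that, for all unit vectors $x,z$ and large $|\lambda|$,
\begin{equation}\label{eq:span}
\max_{n+j_1+\dots+j_n\le n_0}|\langle x,\mathsf B_{j_n}\cdots\mathsf B_{j_1}z\rangle|\ge|\lambda|^{-C}.
\end{equation}

\smallskip\noindent\textit{Step 2: Small values of matrix entries.}
Let $0<\varepsilon\le|\lambda|^{-K}$, where $K\ge2$ is a large constant. Put $F=\langle x,e^{-\varepsilon\mathsf A}G_{0,\varepsilon}z\rangle$. Its $n$-th chaos $F_n$ has the kernel
\[
\langle x,\mathsf B(t_n)\cdots\mathsf B(t_1)z\rangle,\qquad \mathsf B(t)=e^{-t\mathsf A}\mathsf Be^{t\mathsf A},\qquad 0<t_1<\dots<t_n<\varepsilon.
\]
The numbers in~\eqref{eq:span} are the moduli of derivatives of these kernels at zero. Derivatives of any fixed order are bounded on the simplex by a power of $|\lambda|$. For the $n$ attaining the maximum, use Taylor's formula to degree $n_0-n$ and the equivalence of norms on polynomials of that degree. For $K$ large,
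\[
\|F_n\|_2\ge\varepsilon^{n/2}\big(c|\lambda|^{-C}\varepsilon^{n_0-n}-|\lambda|^{C'}\varepsilon^{n_0-n+1}\big)\ge\varepsilon^{n_0+1}.
\]
Also $\|\mathsf B(t)\|\le\varepsilon^{-1/4}$, so $\|F_j\|_2\le\varepsilon^{j/4}/\sqrt{j!}$ for all $j$. With $\nu=4(n_0+3)$, the tail $\sum_{j>\nu}F_j$ has $L^2$ norm at most $\varepsilon^{n_0+3}$. Apply Chebyshev's inequality to the tail and the Carbery--Wright inequality to the rest. Uniformly in $x$ and $z$,
\begin{equation}\label{eq:small}
\Q(|F|\le\varepsilon^{n_0+2})\le C\varepsilon^{1/\nu}.
\end{equation}

\smallskip\noindent\textit{Step 3: Approximate additivity.}
Let $f(s,t)=\log\|G_{s,t}\|$ and $\mathfrak d=f(s,t)+f(t,u)-f(s,u)\ge0$, for $0\le s\le t\le u$. We claim that $\|\mathfrak d\|_p\le C_p\ell$. If $u-t\le\delta$, this follows from~\eqref{eq:short}. Otherwise write
\[
G_{s,u}=(G_{t+\varepsilon,u}e^{\varepsilon\mathsf A})\,\hat G\,G_{s,t},\qquad\hat G=e^{-\varepsilon\mathsf A}G_{t,t+\varepsilon}.
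\]
The three factors are independent. Let $x$ be a leading right singular vector of the first, and $z$ a leading left singular vector of the last. Then $\mathfrak d\le\log\|\hat G\|-\log|\langle x,\hat Gz\rangle|$. Since $\hat G$ is bounded in $L^2$, estimate~\eqref{eq:small} gives
\[
\Q\big(\mathfrak d>(n_0+3)\log(1/\varepsilon)\big)\le C\varepsilon^{1/\nu}\qquad\text{for all }\varepsilon\le|\lambda|^{-K}.
\]
This proves the claim.

The function $\phi(t)=\E f(0,t)$ is thus locally bounded and additive up to $C\ell$. It follows that $\chi=\lim_{t\to\infty}\phi(t)/t$ exists and $|\phi(t)-\chi t|\le C\ell$. By~\eqref{eq:short}, $|\chi|\delta\le C\ell$.

For $t\le T$, bisect $[0,t]$ repeatedly until the pieces have length at most $\delta$. Then $f(0,t)$ is the sum of $f$ over the final pieces, minus the defects $\mathfrak d$ of all bisections. The $2^j$ terms at level $j$ are independent, and each has $L^p$ norm $O(\ell)$. For $p\ge2$, the Marcinkiewicz--Zygmund inequality bounds their centered sum by $C_p2^{j/2}\ell$. Summing over levels gives
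\begin{equation}\label{eq:conc}
\|f(0,t)-\chi t\|_p\le C_p|\lambda|\ell.
\end{equation}

\smallskip\noindent\textit{Step 4: The triangular system.}
Let $\chi$ be the largest of the exponents of the diagonal blocks. The norm of $G$ dominates that of each block, so~\eqref{eq:conc} gives the required lower bound.

For the upper bound, cut $[0,t]$ into $n=O(|\lambda|^2)$ intervals of length at most $\delta$. Split each one-step propagator into its block-diagonal and strictly triangular parts, and expand the product. Each nonzero term has fewer than $d$ strictly triangular factors, so there are $O(n^d)$ terms. Consequently,
\[
\log\|G_{0,t}\|\le\chi t+C\ell+C\mathsf M.
\]
Here $\mathsf M$ is the maximum of the one-step quantities in~\eqref{eq:short} and of the absolute deviations in~\eqref{eq:conc}, over all blocks and all pairs of grid times. It is a maximum of $O(n^2)$ variables, so $\E\mathsf M\le C_pn^{2/p}|\lambda|\ell$. Taking $p$ large completes the proof.
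\end{proof}

\end{document}
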